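# A universal autoregression with memory words and the necessity of intermittent estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the alphabet be $\mathbb Z/a\mathbb Z$ or $\mathbb Z$. We construct one computable rule $F$, which reads finitely many letters of the past and returns $0$ or $1$, with the following property. For every non-uniform distribution $p$ of finite entropy, every aperiodic ergodic system of entropy $H(p)$ is isomorphic to a stationary solution of
$$X_t=F(\dots,X_{t-2},X_{t-1})+\varepsilon_t,$$
where $\varepsilon_t$ has law $p$ and is independent of the past. Thus a single variable length Markov chain has all such systems among its stationary laws. With Gaussian noise the same rule represents all ergodic systems of infinite entropy. For the discrete solutions, the conditional distribution of the next letter can be estimated at a universal rate along stopping times of density one. When $H(p)>0$ it cannot be estimated at all times, even if $p$ is known.

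*2020 Mathematics Subject Classification.* 37A35, 60G10, 60G25, 62G05.
*Key words and phrases.* Memory words, finitarily Markovian processes, generators, intermittent estimation.

## 1. Introduction

A memory word of a stationary process is a word whose appearance at the end of the past fixes the conditional distribution of the next letter. Morvai and Weiss (2024) showed that a known list of memory words suffices to estimate this distribution at a universal rate. Their stopping times have density one when the list covers almost every past, in which case the process is finitarily Markovian (cf. Morvai and Weiss (2007)). We ask how much such knowledge restricts the process. The standard examples, Markov chains and renewal processes, are Bernoulli shifts up to a finite rotation, so one might expect the restriction to be severe. We will show that even the list together with all its transition probabilities may restrict nothing but the entropy.

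Two earlier results are closest. Kalikow, Katznelson and Weiss (1992) proved that every zero entropy system has a generator in which a finite, random portion of the past determines the next letter. Kalikow (2012) found, for every aperiodic system, a countable generator in which the letter $n$ indicates that the last $n$ letters determine the next one. For a system of positive entropy such a partition must have infinite entropy. In both results the function giving the next letter depends on the system.

Our main result, Theorem 3.1, fixes the alphabet, the memory words and the transition probabilities in advance. In the binary case it gives one rule $F$ such that, for every $0\le q<1/2$, the instruction

> compute $F$ from the past, and flip the result with probability $q$

has a stationary solution isomorphic to any prescribed aperiodic ergodic system of entropy $-q\log q-(1-q)\log(1-q)$. The solution is a generator of the size given by Krieger (1970). Its noise is an independent factor of full entropy, as in Sinai (1964), and this factor is now exactly the innovation of a generator. A given process need not have such innovations (cf. Rosenblatt (1959)), and in positive entropy we know of no earlier proof of the theorem even for a rule depending on the system. Bramson and Kalikow (1993) showed that positive transition probabilities, even continuous ones, can admit two ergodic stationary laws. Here every isomorphism type of the given entropy occurs. The universal minimal model of Weiss (1989) is a topological analogue.

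There are two consequences for estimation. One scheme has density one and error at most $\sqrt{(\log n)/n}$ for all ergodic solutions. On the other hand, stopping times cannot be dispensed with. In the negative results of Bailey (1976) and Ryabko (1988) the transition probabilities are unknown, whereas in ours the estimator knows them all.

The idea in positive entropy is as follows. The noise marks sparse sets of times, called tracks, on which adding $0$ or $1$ sends a message through a noisy channel. The weak Pinsker theorem of Austin (2018) gives successive splittings $Y^n\cong B^n\times Y^{n+1}$, where $B^n$ is Bernoulli and $Y^{n+1}$ has very small entropy. The $n$th data track carries $Y^n$. The rule computes what to write there from noise, which plays the role of $B^n$, and from $Y^{n+1}$, which the next track has delivered ahead of time. The tables for these computations depend on the system, so they too are stored in the process, and the rule reads them from the past.

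Several devices are borrowed. Writing information about the future in a hierarchy of sparse places follows Kalikow, Katznelson and Weiss (1992) and Kalikow (2012). Preserving a bit by votes over growing windows follows Bramson and Kalikow (1993); cf. also Gács (2001) on storage in a noisy medium. Our channel codes use the random coding argument of Shannon (1948).

Section 2 contains definitions and examples. We define the rule in Section 3.1, treat zero entropy in Section 3.2, and treat positive entropy in Sections 3.3–3.5. Section 4 gives the applications, Section 5 the negative result and Section 6 a summary. The results we quote are stated in the Appendix.

## 2. Preliminaries

### 2.1. Basic Definitions

The alphabet $\mathcal X$ is $\mathbb Z/a\mathbb Z$, $a\ge2$, or $\mathbb Z$. A *system* is an invertible measure preserving transformation of a standard probability space. Processes are two sided and stationary. We write $X_I$ for the letters in an interval $I$, $X_{<t}$ for the past, $\sigma(X)$ for the $\sigma$-field of the whole process and $h(X)$ for its entropy. A *factor* of a process is a measurable function of it that commutes with the shift. Logarithms are natural, and $x^k$ is the letter $x$ repeated $k$ times.

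**Definition 2.1.** A word of positive probability is a *memory word* if the conditional law of $X_0$ given $X_{<0}$ is almost surely constant on the event that the past ends with this word. A *mnemonic set* is a set consisting of memory words and words of probability zero.

**Definition 2.2.** A *rule* $F$ is a procedure which reads a past from right to left and either stops with a value in $\{0,1\}$ or never stops. We let $\mathcal V_F$ be the set of finite words on which it stops without needing further letters.

**Definition 2.3.** Let $p$ be a distribution on $\mathcal X$ with entropy $H(p)<\infty$. A stationary process $X$ is a *solution* for $(F,p)$ if $F$ almost surely stops on $X_{<t}$ and
$$\varepsilon_t=X_t-F(X_{<t})$$
has law $p$ and is independent of $X_{<t}$. We call $F(X_{<t})$ the *input* at time $t$.

For every solution, $\mathcal V_F$ is a mnemonic set covering almost every past. After $v\in\mathcal V_F$ the next letter is $x$ with probability $p(x-F(v))$. Since $H(X_0)\le H(p)+\log 2$, we have
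$$h(X)=H(X_0\mid X_{<0})=H(p).\tag{2.1}$$

### 2.2. Examples

**Example 2.4.** Let $\mathcal X$ be finite, let $p$ be strictly positive, and let $F$ read a bounded number of letters. The only solution is a mixing Markov chain of finite order, which is isomorphic to a Bernoulli shift.

Unbounded memory alone does not change this.

**Example 2.5.** Let $\mathcal X$ be binary and $p$ strictly positive. Let $F$ read back to the last $1$ and return a function of the distance. The only solution is a renewal process, again Bernoulli.

One noise distribution has to be excluded.

**Example 2.6.** If $\mathcal X$ is finite and $p$ is uniform, every solution is iid, whatever the rule.

## 3. A Rule Whose Solutions Represent All Ergodic Systems

### 3.1. Definition of the Rule

**Headers.** These serve the zero entropy case. Fix the computable map $D$ of Lemma 7.6, and call a binary word $d$ a *description* of $D(d)$. Let $[d]$ be obtained from $d$ by replacing $0$ by $1\,0^4$ and $1$ by $1\,0^5$. A *header* is a binary word
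$$1\,0^7\,[d]\,1\,0^6\,[d']\,1\,0^8 .$$
Suppose it starts at position $i$ and $D(d)$ has length $L$. It *covers* each position $t<i+L$ lying after its end, and *announces* for $t$ the $(t-i+1)$st letter of $D(d)$.

Define $G(w)$ for finite words $w$ over $\mathcal X$ as follows. If $w$ ends with four copies of a letter $c$, replace $c$ by $0$ and every other letter by $1$. If the result contains a header covering the position just after $w$, let $G(w)$ be the letter announced by the last such header. In all other cases let $G(w)=0$.

**Phrases and slots.** A *stop word* is a word $xxyy$ with $x\ne y$. We parse a sequence from left to right. A *phrase* continues until it first ends with a stop word. The next position is a *slot*, whatever its letter, and then a new phrase begins.

A word $x^5yy$ with $x\ne y$ is *synchronizing*. From any state of the parsing, only its first three positions can be slots, so a phrase ends at its last letter. Hence a past with synchronizing words arbitrarily far back has a unique parsing, and each finite part of the parsing can be computed from a finite suffix.

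**Tracks.** Let $q_1<q_2<\cdots$ be the primes greater than $3$. A *track* consists of the slots following phrases of one given length. *Stage* $n\ge1$ has the following tracks, where $i,j\ge1$.

| Track | Phrase length |
|---|---|
| data track $n$ | $q_n$ |
| seed track $n$ | $q_n^2$ |
| control track $(n,j,i)$ | $q_n^{2^j3^i}$ |
| reference track $(n,j,i)$ | $q_n^{5\cdot2^j3^i}$ |

The *skeleton* $S$ of a parsed sequence is obtained by writing $*$ in all slots. The sequences $\xi^n$ and $W^n$ are obtained by writing $*$ everywhere outside seed track $n$ and data track $n$, respectively.

**Tests.** Put $N=2^{n+j+i}$. The test $T_t^{n,j,i}$ examines the last $N$ slots before $t$ in control track $(n,j,i)$, and the last $N$ in the corresponding reference track. It returns $1$ if the two counts of some letter differ by more than $N^{3/4}$, and $0$ otherwise. Put
$$\hat e^n_t=\min\{j\ge1:T_t^{n,j,1}=1\}.$$

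**Tables.** A *table* is a $\{0,1\}$-valued function of finitely many consecutive symbols from $(\mathcal X\cup\{*\})^3$ which does not distinguish between letters outside some finite subset of $\mathcal X$. List the tables effectively as $f_1,f_2,\dots$, with repetitions, so that $f_e$ uses at most $e$ symbols. Write $f_e(S,\xi,W)_t$ for the value of $f_e$ on the symbols immediately before $t$.

**The rule.** The input at time $t$ is

* **(R1)** $G(w)$, if $t$ is not a slot and $w$ is the part of the current phrase before $t$;
* **(R2)** $T_t^{n,j,i+1}$, if $t$ is in control track $(n,j,i)$;
* **(R3)** $f_e(S,\xi^n,W^{n+1})_t$ with $e=\hat e^n_t$, if $t$ is in data track $n$;
* **(R4)** $0$, at every other slot.

Before attempting to parse, $F$ tries two shortcuts. If the last four letters are neither all equal nor a stop word, it returns $0$. If they are all equal, it scans backwards, with the substitution used for $G$. Should it read a header covering $t$, and the four letters before that header, without meeting a stop word, it returns the announced letter. On meeting a stop word it turns to parsing. Every slot is preceded by a stop word, so the shortcuts agree with (R1) whenever the parsing exists.

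From now on $F$ denotes this rule. It depends only on $\mathcal X$, and $\mathcal V_F$ is decidable.

**Theorem 3.1.** *Let $p$ be a non-uniform distribution on $\mathcal X$ with $H(p)<\infty$. Every aperiodic ergodic system of entropy $H(p)$ is isomorphic to a solution for $(F,p)$.*

By (2.1) and Example 2.6, neither the value of the entropy nor the non-uniformity can be relaxed. The proof occupies the rest of Section 3.

### 3.2. The Result for Zero Entropy

**Proof of Theorem 3.1 when $p$ is the point mass at $c$.** Let $Y$ be a binary generator of the system (Lemma 7.1). We construct binary factors $R^n$ of $Y$, together with partitions of $\mathbb Z$ into *$n$-blocks* of bounded length which are also factors of $Y$. Start with $R^0\equiv0$ and blocks of length one.

Suppose step $n-1$ is complete, and let $L$ exceed all its block lengths. By aperiodicity there is a factor subset of $\mathbb Z$ with gaps at least $2L$. Subdivide long gaps so that all lie in $[2L,4L]$, and move each point to the next start of an $(n-1)$-block. This defines the $n$-blocks. Their lengths lie in $[L,5L]$.

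For an $n$-block $I$, obtain $w$ from $R^{n-1}_I$ by replacing initial $(n-1)$-blocks with zeros, using the fewest that contain at least $2^{-n}|I|$ positions. Let $d,d'$ be the lexicographically first shortest descriptions of $w$ and $Y_I$. Call $I$ *good* if the header with these descriptions fits in the erased part. In that case $R^n_I$ is $w$ with the header written at its beginning. Otherwise do the same with $w=0^{|I|}$ and $d'$ empty.

By Lemma 7.6 we may take $L\ge n$ so large that this second header always fits, and that
$$P(0\text{ lies in an erased part or in a block that is not good})\le2^{1-n}.$$
Only whole blocks are ever erased. By the Borel–Cantelli lemma, for each position and all large $n$, its $n$-block is good and never changes again, and the header of this block covers the position. Thus $R^n$ converges to a factor $R$ of $Y$.

The sequence $R$ consists of zeros and headers of unchanged blocks. Its ones are separated by at least four zeros, and $1\,0^7\,1$ occurs only at the starts of these headers. Therefore every announcement made by a header in $R$ is correct.

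Put $X=c+R$. It contains no stop word. If the four letters before $t$ are not all equal, then $R_t=0$ and the first shortcut returns $0$. If they are equal, they equal $c$, and the second shortcut stops and returns $R_t$. So $X$ is a solution.

Infinitely many headers cover position $0$, and in all but finitely many of them $d'$ describes $Y$ on the block. Hence $Y_0$ is a function of $X$, and $\sigma(X)=\sigma(Y)$. ∎

### 3.3. Results on the Skeleton and the Control Tracks

For the rest of Section 3, $p$ is neither uniform nor a point mass. Fix a letter $z$ with
$$\Delta=p(z-1)-p(z)>0.$$
Constants may depend on $p$.

Generate a random phrase by repeatedly appending to the current word $w$ the letter $G(w)+\varepsilon$, with a fresh $\varepsilon$ of law $p$. Let $S$ be the stationary concatenation of independent such phrases, each followed by $*$. The next lemma shows that it exists.

**Lemma 3.2.** *The phrase length $K$ has an exponential tail, and $P(K=k)\ge b^k$ for some $b>0$ and all $k\ge4$. The process $S$ is Bernoulli and has finite entropy. Almost surely, any filling of its slots gives a sequence with skeleton $S$.*

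**Proof.** Let $x\ne y$ have positive probability. Since $G$ vanishes on the prefixes of $x^{k-2}yy$, this phrase has probability $p(x)^{k-2}p(y)^2$. In particular, synchronizing phrases occur arbitrarily far back.

In a nonempty unfinished phrase, the next letter $u$ differs from the previous one with probability at least $1-\max p$. After that, $G$ vanishes while we append one of $xxyy$, $yyxx$ that does not begin with $u$. So the phrase ends within five steps with probability bounded below, which gives the exponential tail.

The part of the phrase written so far is an irreducible aperiodic Markov chain with exponential return times, and $S$ is a function of it. Also $H(S_0)\le H(p)+\log 3$. Apply Lemmas 7.4 and 7.1. ∎

Let $U$ be iid with law $p$ and independent of $S$. It will supply the noise in the slots. The next lemma shows that the control tracks of a stage can store any positive integer.

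**Lemma 3.3.** *There are a constant $C_0$ and nonnegative integer valued processes $J^n$ with*
$$P(J^n_t\ge l\mid S)\le C_04^{-n-l}\qquad(n,l\ge1)\tag{3.1}$$
*and the following property. Fill the reference tracks of stage $n$ with $U$. For each $e\ge1$ there is a stationary filling of its control tracks by letters $U_t+(\text{input given by (R2)})$ such that $\hat e^n_t$ is almost surely finite and*
$$\hat e^n_t\ne e\quad\Longrightarrow\quad\hat e^n_t\le J^n_t.\tag{3.2}$$
*Both $J^n_t$ and the letter at $t$ are functions of $S_{\le t}$ and of the values of $U_{\le t}$ in these tracks. The process $J^n$ does not depend on $e$.*

**Proof.** Call a test at a given time *sound* if, with the actual values of $U$, it would return $0$ were all its $N$ control inputs $0$, and $1$ were they all $1$.

By Lemma 7.5, outside an event of conditional probability $4e^{-\sqrt N/8}$ given $S$, all letter counts in the two noise samples are within $N^{3/4}/2$ of their means. Zero inputs then give differences at most $N^{3/4}$. Inputs equal to one give a difference at least $N\Delta-N^{3/4}$ at the letter $z$, and this exceeds $N^{3/4}$ for large $N$. So, for all $N$, a test is unsound with conditional probability at most $Ce^{-\sqrt N/8}$.

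The *parents* of $T_t^{n,j,i}$ are the tests $T_s^{n,j,i+1}$ at the control slots $s$ that it examines. Iterating defines its *ancestors*, which are determined by $S$. The conditional expected number of unsound tests among $T_t^{n,j,1}$ and its ancestors is at most
$$\sum_{i\ge1}2^{(n+j+i)^2}\,C\exp\big(-2^{(n+j+i)/2}/8\big)\le C'4^{-n-j}.$$
The same estimate shows that every test almost surely has finitely many unsound ancestors.

Call $T_t^{n,j,1}$ *reliable* if it and all its ancestors are sound. Let $J_t^n=0$ if this holds for every $j$. Otherwise let $J_t^n$ be one plus the largest $j$ for which it fails. Summing over $j$ gives (3.1).

Put $\theta_j=1_{\{j\ge e\}}$. Set all inputs of control track $(n,j,I)$ equal to $\theta_j$, and fill the tracks $(n,j,i)$, $i<I$, in decreasing order by (R2). Beyond some depth all ancestors of a given test are sound, and therefore return $\theta_j$. So every test and every letter is eventually constant as $I\to\infty$.

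The limit satisfies (R2), and in it reliable tests return $\theta_j$. In particular $\hat e_t^n<\infty$. If $\hat e_t^n<e$, the test with $j=\hat e_t^n$ is unreliable. If $\hat e_t^n>e$, the test with $j=\hat e_t^n-1$ is unreliable. This proves (3.2). ∎

Fix $n_0$ with $C_04^{-n_0}\le\Delta/32$. Let $\rho_n$ and $\rho_n'$ be the probabilities that $0$ lies in data track $n$ and in seed track $n$. A slot $t$ of data track $n$ is *clean* if $J^n_t=0$. At a clean slot the rule uses the intended table.

### 3.4. Results on the Data Tracks

We first need a code that tolerates arbitrary letters at the slots that are not clean.

**Lemma 3.4.** *Let $n\ge n_0$ and $\gamma>0$. Let $Y$ be an ergodic finite valued process, independent of $(S,U)$, with $h(Y)<\rho_n^2\Delta^2/32$. There are a binary factor $c$ of $(Y,S)$, with $c_t$ a function of $Y$ and $S_{<t}$, an integer $r$, and a decoder with the following property. Outside an event of probability $\gamma$, the decoder returns $Y_0$ from $(S,w)_{[-r,r]}$ for every filling $w$ of data track $n$ that equals $U+c$ at the clean slots in $[-r,r]$. The decoder distinguishes only finitely many letters.*

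**Proof.** Write $\rho=\rho_n$ and fix $h(Y)<h'<\rho^2\Delta^2/32$. For large $m$, the Shannon–McMillan theorem gives a set of at most $e^{mh'}$ *typical* words of length $m$ with total probability $1-o(1)$.

Start a *frame* just after each slot whose phrase has length at least $m^2$, and then every $m$ steps until the next such slot. The start of the frame containing $t$ is determined by $S_{<t}$. With probability at least $1-1/m$, the frame $I$ containing $0$ has full length $m$.

Give each typical word $y$ an independent uniform codeword $b(y)\in\{0,1\}^m$. In a frame starting at $s$, let $c$ follow $b(Y_{[s,s+m-1]})$, or be zero if this word is not typical. Index codewords by $I$, and let the decoder choose a typical $y$ maximizing the score
$$\sum_{t\in I\text{ in data track }n}(2b(y)_t-1)\,1_{\{w_t=z\}}.$$

With probability $1-o(1)$, the word $Y_I$ is typical. By the ergodic theorem and (3.1), with probability $1-o(1)$ the frame also contains at least $7\rho m/8$ data slots, at most $\rho\Delta m/16$ of which are not clean.

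First take $w=U+c$. Given $S$ and $Y$, the terms in the score of the true word are independent with mean $\Delta/2$. So this score is at least $3\rho\Delta m/8$ with probability $1-o(1)$. Any other codeword is independent of $w$. By Hoeffding's inequality, the probability that some false word scores at least $\rho\Delta m/4$ is at most
$$e^{mh'}e^{-\rho^2\Delta^2m/32}=o(1).$$
Changing $w$ at slots that are not clean changes each score by at most $\rho\Delta m/16$. The true word therefore wins for all these fillings at once.

Choose $m$, and then a fixed list of codewords, with failure probability below $\gamma/2$. Choose $r\ge m$ so large that $S_{[-r,r]}$ identifies $I$ outside an event of probability $\gamma/2$. ∎

The next lemma turns approximate consistency between successive stages into an exact solution. Suppose that for $n\ge n_0$ we are given, jointly stationary with $S$ and $U$:

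* a process $Y^n$;
* a filling $\xi^n$ of seed track $n$;
* a binary process $c^n$, where $c^n_t$ is a function of $Y^n$ and $S_{<t}$.

Let $\bar W^n$ be the filling $U+c^n$ of data track $n$. For $n<n_0$, fill seed track $n$ with $U$. Let $e_1,e_2,\dots$ be positive integers, and store $e_n$ in stage $n$ by Lemma 3.3.

**Lemma 3.5.** *Suppose that the following hold for some numbers $\delta_n\ge0$, $n\ge n_0$.*

*(a) The process $U$ is independent of $(S,(Y^n,\xi^n)_{n\ge n_0})$. For each $M$, $Y^M$ is independent of $S$, and given $(S,Y^M)$ the letters of $\xi^{n_0},\dots,\xi^{M-1}$ are independent with law $p$.*

*(b) Outside an event of probability $\delta_n$, we have $f_{e_n}(S,\xi^n,w)_0=c^n_0$ for every filling $w$ of data track $n+1$ that agrees with $\bar W^{n+1}$ at the clean slots in $[-e_n,-1]$.*

*(c) $\delta_{n+1}\le\delta_n/(4e_n)$.*

*Then some factor $X$ of the given processes is a solution with these seeds, these control tracks and skeleton $S$. Its data tracks satisfy, for $n\ge n_0$,*
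$$P(0\text{ is a clean slot of data track }n,\ W^n_0\ne\bar W^n_0)\le2\delta_n.\tag{3.3}$$

**Proof.** For a filling $W$ of data track $n+1$, let $\Gamma_nW$ be the filling of data track $n$ given by (R3) with noise $U$. Suppose that $W,W'$ are factors of the given processes which do not involve $U$ in the slots of stage $n$. Given $S$, they are independent of $J^n$. Since $f_e$ uses at most $e$ symbols, (3.1) and (3.2) give
$$
\begin{aligned}
P\big(\hat e^n_0\ne e_n,\ (\Gamma_nW)_0\ne(\Gamma_nW')_0\big)
&\le\sum_{l\ge1}P(J^n_0\ge l,\ W_{-l}\ne W'_{-l})\\
&\le C_04^{-n}P(W_0\ne W_0').
\end{aligned}\tag{3.4}
$$

*Approximations.* For $M>n_0$ put $W^{M,M}=\bar W^M$, and $W^{n,M}=\Gamma_nW^{n+1,M}$ for $n<M$. Note that $W^{n,M}$ involves $U$ only in stages $n$ and higher. For $n_0\le n<M$ let
$$\alpha_{n,M}=P\big(f_{e_n}(S,\xi^n,W^{n+1,M})_0\ne c^n_0\big),\qquad \alpha_{M,M}=0.$$
The probability that $0$ is a clean slot at which $W^{n,M}$ and $\bar W^n$ differ is at most $\alpha_{n,M}$. So (b) gives $\alpha_{n,M}\le\delta_n+e_n\alpha_{n+1,M}$. By (c) and downward induction,
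$$\alpha_{n,M}\le2\delta_n.\tag{3.5}$$

*Convergence.* Put
$$u_n=\limsup_{M,M'\to\infty}P(W^{n,M}_0\ne W^{n,M'}_0).$$
Split according to whether $\hat e_0^n=e_n$. For $n\ge n_0$, (3.4) and (3.5) give the two bounds
$$u_n\le4\delta_n+\tfrac12u_{n+1},\qquad u_n\le(e_n+\tfrac12)u_{n+1}\le2e_nu_{n+1}.$$
Iterating the first yields $u_n\le8\delta_n$. The second and (c) then give, for every $m>n$,
$$u_n\le8\delta_m\prod_{i=n}^{m-1}2e_i\le8\delta_n2^{n-m}.$$
Hence $u_n=0$, and $W^{n,M}$ converges in probability, coordinate by coordinate, to a process $W^n$.

The window used by $\Gamma_n$ is almost surely finite and does not depend on $M$. So convergence follows for $n<n_0$ as well, and $W^n=\Gamma_nW^{n+1}$ for all $n$. Fill all remaining slots with $U$ to obtain $X$. By Lemma 3.2 its skeleton is $S$. The rule almost surely stops on its past, and returns the input used in the construction. Inequality (3.3) follows from (3.5).

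*Independence of the noise.* Define $X^M$ like $X$, but with $W^{n,M}$ in the data tracks $n\le M$, and with $U$ in the data tracks $n>M$ and the seed tracks $n\ge M$. Let $\varepsilon^M_t$ be $X^M_t$ minus the input used at $t$.

By (a), conditionally on $Y^M$ the skeleton has its original law, and the noise letters in the slots are iid with law $p$ and independent of it. Therefore $\varepsilon_0^M$ has law $p$ given $(Y^M,S_{<0},\varepsilon^M_{<0})$. These variables determine $X^M_{<0}$, so $\varepsilon^M_0$ is independent of $X^M_{<0}$.

Finally, any finite collection of coordinates of $(X^M,\varepsilon^M)$ agrees with that of $(X,\varepsilon)$ with probability tending to one. So $\varepsilon_0$ has law $p$ and is independent of $X_{<0}$. ∎

### 3.5. The Result for Positive Entropy

**Proof of Theorem 3.1 when $H(p)>0$.**

*Splitting the system.* Put
$$\kappa_n=\min\{\rho_n^2\Delta^2/32,\ \rho_n'H(p)\}.$$
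By Lemmas 7.2 and 7.1, the system is the product of a Bernoulli shift and a finite valued process $Y=Y^{n_0}$ with $h(Y)<\kappa_{n_0}$. Applying these lemmas repeatedly, we get finite valued processes with
$$\sigma(Y^n)=\sigma(B^n)\vee\sigma(Y^{n+1}),\qquad h(Y^{n+1})<\kappa_{n+1},$$
where $B^n$ is iid, possibly trivial, and independent of $Y^{n+1}$. For each $M$, the processes $B^{n_0},\dots,B^{M-1},Y^M$ are independent and generate $\sigma(Y)$.

Choose $v_n$ so that some function of $B^{n_0},\dots,B^{n-1}$ and $Y^n_{[-v_n,v_n]}$ equals $Y_0$ outside an event of probability $1/n$. Take $(S,U)$ independent of $Y$.

*The seeds.* Filling seed track $n$ with independent letters of law $p$ adds entropy $\rho_n'H(p)>h(B^n)$ to $S$. By Lemma 7.3 the result is the product of $S$ and a Bernoulli shift. By Lemma 7.1 this Bernoulli shift splits into a copy of $B^n$ and another iid process $A^n$.

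Adjoin independent copies of the $A^n$ to our space. We obtain factor maps $\Psi_n$ such that, for any integer $\tau$,
$$\xi^n=\Psi_n\big(S,(B^n_{t+\tau})_t,A^n\big)\tag{3.6}$$
has independent letters of law $p$ given $S$, and $(S,\xi^n)$ determines $B^n_\tau$ through a function not depending on $\tau$. Condition (a) of Lemma 3.5 holds whichever shifts we choose.

*The codes and tables.* For each $n\ge n_0$, the process $c^n$ will come from Lemma 3.4 applied to a time shift of $Y^n$, with error $\gamma_n$ and radius $r_n$. Since $Y^n$ is independent of $(S,U)$, shifting it affects neither the decoder nor its error probability. We will maintain
$$\gamma_n\le\frac1{n(2v_n+1)},\qquad 0<\delta_n\le\frac{\gamma_n}{2r_n+1}.\tag{3.7}$$
Begin with any such choices for $n_0$, and put $e_n=1$ for $n<n_0$.

Suppose that $c^n$ and $\delta_n$ are fixed. The variable $c^n_0$ is measurable with respect to $S_{<0}$, $B^n$ and $Y^{n+1}$. So there are an integer $k$ and a binary function $\varphi$, distinguishing finitely many letters, with
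$$P\big(c_0^n\ne\varphi(S_{[-k,-1]},B^n_{[-k,k]},Y^{n+1}_{[-k,k]})\big)\le\delta_n/2.$$
Choose $\gamma_{n+1}\le\delta_n/(4(2k+1))$ satisfying (3.7). Take a code for $Y^{n+1}$ on data track $n+1$ with this error. Approximate the function recovering $B^n_\tau$ from $(S,\xi^n)$, with the same error, by one that uses a finite window and distinguishes finitely many letters. Let $r_{n+1}$ be a common radius for the two decoders.

Now put $\tau=k+r_{n+1}+1$. Define $\xi^n$ by (3.6), and define $c^{n+1}$ by applying the code to $(Y^{n+1}_{t+\tau})_t$. For $|t|\le k$, the decoders for $B^n_t$ and $Y^{n+1}_t$ use a window centred at $t-\tau$, which lies entirely before time $0$.

Substituting their outputs into $\varphi$ gives a table. Let $e_n$ be a number of this table in our list. Condition (b) holds, because the exceptional probability is at most
$$\delta_n/2+2(2k+1)\gamma_{n+1}\le\delta_n.$$
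Finally choose $\delta_{n+1}$ satisfying (c) and (3.7). This completes the induction, and Lemma 3.5 gives a solution $X$.

*Identifying the solution.* The process $X$ determines $S$ and all the seeds, hence every $B^n$. Apply the decoder of stage $n$ to $W^n$. By (3.3) and (3.7), it recovers any given coordinate of $Y^n$ with error probability at most
$$\gamma_n+2(2r_n+1)\delta_n\le3\gamma_n.$$
So some function of $X$ equals $Y_0$ outside an event of probability $4/n$. Since $n$ is arbitrary, $\sigma(Y)\subset\sigma(X)$.

On the other hand, $X$ is a factor of the product of $Y$ and $(S,U,(A^n)_n)$. The latter is Bernoulli, and it has finite entropy because $\sum_nh(A^n)\le H(p)$. By Lemma 7.3 and (2.1), $X$ is the product of $Y$ and a Bernoulli shift of entropy $H(p)-h(Y)$. So is the given system, and Lemma 7.1 shows that the two are isomorphic. This proves Theorem 3.1. ∎

**Remark 3.6.** In the binary case let $q=p(1)<1/2$. By Fano's inequality, no binary generator of a system of entropy $H(p)$ can be predicted from its past with error probability below $q$. Theorem 3.1 shows that this bound is attained for every aperiodic ergodic system of entropy below $\log2$, always by the same predictor $F$.

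**Remark 3.7.** The isomorphism depends on the system, and we do not claim that it is causal or finitary.

## 4. Applications

### 4.1. Gaussian Noise and Infinite Entropy

Take $\mathcal X=\mathbb Z$, and apply $F$ to a real sequence through its integer parts.

**Corollary 4.1.** *Every ergodic system of infinite entropy is isomorphic to a stationary real valued process satisfying $X_t=F(X_{<t})+\varepsilon_t$, where $\varepsilon_t$ is standard normal and independent of $X_{<t}$.*

**Proof.** Let $p$ be the law of the integer part of a standard normal variable. By Lemmas 7.2 and 7.1, the system is the product of an ergodic system of entropy $H(p)$ and an iid uniform process $V$. Represent the first factor by a solution $X'$ with noise $\varepsilon'$.

Let $Q(k,\cdot)$ be the quantile function of the normal law conditioned on $[k,k+1)$. Put $\varepsilon_t=Q(\varepsilon_t',V_t)$ and $X_t=F(X'_{<t})+\varepsilon_t$. Then $\lfloor X_t\rfloor=X_t'$ and $\sigma(X)=\sigma(X',V)$. Moreover $\varepsilon_t$ is standard normal and independent of $(X',V)_{<t}$. ∎

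### 4.2. Intermittent Estimation with a Universal Rate

The schemes of Morvai and Weiss (2024), with mnemonic set $\mathcal V_F$, apply to every ergodic solution. The form of the equation also allows a simpler scheme, which does not need to know $p$.

Fix $s:\mathcal X\to\mathbb R$. Let $\lambda_0<\lambda_1<\cdots$ be the times $t\ge0$ at which $X_{[0,t]}\in\mathcal V_F$, and put
$$\hat P_n(y)=\frac1n\sum_{i=0}^{n-1}1\big\{s\big(F(X_{[0,\lambda_n]})+\varepsilon_{\lambda_i+1}\big)\le y\big\}.$$
Each noise letter in this sum can be computed from $X_{[0,\lambda_n]}$.

**Theorem 4.2.** *For every ergodic solution, almost surely $\lambda_n/n\to1$ and, for all large $n$,*
$$\sup_y\big|\hat P_n(y)-P(s(X_{\lambda_n+1})\le y\mid X_{[0,\lambda_n]})\big|\le\sqrt{\frac{\log n}{n}}.$$

**Proof.** The stopping times include every $t\ge k$ at which $F$ needs at most $k$ letters. By the ergodic theorem the density of these times tends to one with $k$.

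By Definition 2.3 the variables $\varepsilon_{\lambda_i+1}$ are iid with law $p$. Apply Lemma 7.5 for each of the two values of $F$. The stated bound fails with probability at most $4/n^2$, which is summable. ∎

## 5. Limitations on Estimation When the Transition Probabilities Are Known

If $p$ is known, the conditional distribution is known exactly at the times $\lambda_n$. We show that the remaining times cannot be handled. Recall $z$ and $\Delta$ from Section 3.3.

**Theorem 5.1.** *Let $p$ have finite entropy and be neither uniform nor a point mass. For any estimators $g_t$, which may depend on $p$, there is a solution for $(F,p)$, isomorphic to a Bernoulli shift, such that with probability at least $1/2$*
$$\big|g_t(X_{[0,t]})-P(X_{t+1}=z\mid X_{[0,t]})\big|>\Delta/3\quad\text{for infinitely many }t.$$

**Proof.** For $\omega\in\{0,1\}^{\mathbb N}$, let $e_n$ be the first number of the table that is constantly $\omega_n$. Apply Lemma 3.5 with trivial $Y^n$, with $c^n\equiv\omega_n$ and $\delta_n=0$, and with seeds taken from an independent copy of $U$. This gives solutions $X^\omega$ on one space. They are factors of a Bernoulli shift, and their laws depend measurably on $\omega$. All estimates below are uniform in $\omega$.

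Let $\omega'$ differ from $\omega$ only in coordinate $n$. Let $d_m$ be the probability that the two solutions differ at time $0$ in data track $m$. Then $d_m=0$ for $m>n$, and $d_n\le\rho_n$. For $m<n$, the intended table is constant, so (3.4) gives $d_m\le C_04^{-m}d_{m+1}$. Hence $\sum_{m<n}d_m=o(\rho_n)$.

The only other differences lie in the control tracks of stage $n$. Their phrases have length at least $q_n^6$, so their density is $o(\rho_n)$ by Lemma 3.2. Thus
$$P(X_0^\omega\ne X_0^{\omega'},\ 0\text{ is not in data track }n)=o(\rho_n).$$
Let $t_n$ be the first nonnegative time in data track $n$. Wald's identity gives $Et_n=O(1/\rho_n)$. Markov's inequality and a union bound now show that
$$P\big(X^\omega_{[0,t_n-1]}=X^{\omega'}_{[0,t_n-1]}\big)\to1.\tag{5.1}$$

Let $\eta_n$ be the first time at which the parsing started after the first observed synchronizing word completes a phrase of length $q_n$. This is a stopping time for the observations, and $\eta_n\ge q_n$. With probability tending to one, $\eta_n=t_n-1$.

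The time $t_n$ is determined by $S$. By (3.1), the input at $\eta_n+1$ therefore equals $\omega_n$ with probability tending to one. For any solution,
$$P(X_{t+1}=z\mid X_{[0,t]})=p(z)+\Delta\,P(F(X_{\le t})=1\mid X_{[0,t]}).$$
Consequently the difference between this probability at $t=\eta_n$ and $p(z)+\Delta\omega_n$ tends to zero in probability.

By (5.1), with probability tending to one the estimates at $\eta_n$ for $X^\omega$ and $X^{\omega'}$ coincide, while their targets differ by more than $2\Delta/3$. One of the two errors then exceeds $\Delta/3$.

Choose $\omega$ by fair coin tosses. The probability of an error above $\Delta/3$ at $\eta_n$ is at least $1/2-o(1)$. By Fatou's lemma such errors occur infinitely often with probability at least $1/2$. This must also hold for some fixed $\omega$. ∎

## 6. Conclusion

One computable list of memory words, with two possible conditional distributions, is compatible with every aperiodic ergodic system of the corresponding entropy. The list works for all non-uniform noise laws of finite entropy, including the deterministic ones. Up to isomorphism, therefore, the setting of Morvai and Weiss (2024) on $a$ letters contains every aperiodic ergodic system of entropy below $\log a$, with a mnemonic set fixed in advance. Their use of stopping times remains necessary even when all transition probabilities are known.

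## 7. Appendix

**Lemma 7.1.** (Krieger (1970), Ornstein (1974)) *An ergodic system of finite entropy has a finite generator, which may be taken binary if the entropy is below $\log2$. Bernoulli shifts of equal entropy, finite or infinite, are isomorphic. Factors of Bernoulli shifts are Bernoulli.*

**Lemma 7.2.** (Austin (2018)) *For every $\kappa>0$, every ergodic system is isomorphic to the product of a Bernoulli shift, possibly trivial, and a system of entropy less than $\kappa$.*

**Lemma 7.3.** (Thouvenot (1975)) *Let $Y$ be ergodic and let $B$ be Bernoulli and independent of $Y$, both of finite entropy. If $X$ is a factor of $(Y,B)$ and $\sigma(Y)\subset\sigma(X)$, then $\sigma(X)=\sigma(Y)\vee\sigma(B')$ for some iid process $B'$ independent of $Y$.*

**Lemma 7.4.** (Angel and Spinka (2021)) *A stationary irreducible aperiodic Markov chain on a countable state space whose return times have exponential tails is a factor of an iid process.*

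**Lemma 7.5.** (Massart (1990)) *The empirical distribution function of $N$ iid real variables differs somewhere from their distribution function by more than $u$ with probability at most $2e^{-2Nu^2}$.*

The last lemma is a standard fact about universal compression. We prove the form used above.

**Lemma 7.6.** *There is a computable map $D$ from binary words onto binary words with the following property. Let $R$ be a binary ergodic process of zero entropy, and let $\delta>0$. Almost surely, for all sufficiently long intervals $I$ containing $0$, every word obtained from $R_I$ by replacing an initial segment, possibly empty, with zeros has a description of length at most $\delta|I|$.*

**Proof.** A description gives, in a self-delimiting format, an integer $m$, a dictionary of words of length $m$, and two end pieces shorter than $m$. It then lists consecutive blocks of length $m$. Each is given by a flag bit followed by a dictionary index or by the block itself. Malformed descriptions are mapped to the empty word.

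Given $\beta>0$, zero entropy provides $m>2/\beta$ and a dictionary of at most $2^{\beta m}$ words, including $0^m$, with probability above $1-\beta$. By the ergodic theorem, for long $I$ each word in the statement has at most $2\beta|I|$ subwords of length $m$ outside the dictionary. For one of the $m$ offsets, at most $2\beta|I|/m$ of the consecutive blocks are outside it. The description has length at most $4\beta|I|+O(1)$. Take $\beta<\delta/4$. ∎
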